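# Distributed Least Squares for Continuous-time Stochastic Systems Under a Sharp Condition on the Noise Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sensor network that estimates the coefficients of $a(S)y_i=Sb(S)u_i+c(S)v_i$. Here $S$ is the integral operator, the inputs are causal and locally square integrable, and $v_i$ is a Wiener process passed through a known stable filter. Zhu and Liu (2023) bounded the squared error of a distributed least squares (LS) algorithm by $O(\log R/\lambda_{\min})$ under a strictly positive real (SPR) condition. We construct a distributed LS algorithm whose squared error is almost surely $O(\log R/(\log R+\lambda_{\min}))$ whenever the noise model has no zero in the open right half-plane. The weights need only be row stochastic and uniformly mixing, and they may depend on the data. If all noise zeros lie in the open left half-plane, a randomized version with two predictors per sensor suffices. Zeros on the imaginary axis are handled by a bank of predictors whose size is polynomial in $R$. The condition on the zeros is sharp in the following sense. Every open set of noise polynomials on which it fails somewhere gives a family of cooperatively persistently excited feedback systems on which no estimator, even a centralized one, is consistent.

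## 1 Introduction

Sensors that observe a common plant can estimate its parameters without a fusion center by exchanging statistics with their neighbors. In closed loop, the regressors are neither independent nor stationary, and a single sensor may have too little information to identify the plant. A convergence theory for this situation should ask as little as possible of the signals, the network and the noise.

For one sensor in discrete time, Lai and Wei (1982) proved that the squared LS error is $O(\log R/\lambda_{\min})$, where $R$ is the energy of the regressors and $\lambda_{\min}$ is the least eigenvalue of the information matrix. Xie, Zhang and Guo (2021) obtained this bound for a diffusion LS algorithm in terms of the pooled information matrix. Recent extensions treat binary observations (Guo and Zhang, 2026) and models with infinitely many parameters over time-varying balanced digraphs (Gan et al., 2026). These works do not estimate a model of colored noise.

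In continuous time, Chen and Moore (1987) analyzed extended least squares (ELS) for one sensor. Fu, Chen and Li (2026) proved mean square convergence of a decentralized algorithm with noisy links under a persistence of excitation condition. The result closest to ours is Theorem 2 of Zhu and Liu (2023), which gives the Lai–Wei bound for a network with colored noise. It assumes that $d(S)c^{-1}(S)-\frac12$ is SPR, where $d$ is the known noise filter. It also assumes a fixed graph with doubly stochastic weights, and the existence of a strong solution to the equations of the algorithm.

The SPR condition confines the unknown polynomial $c$ to a bounded neighborhood of $d$. In discrete time, ELS can fail without such a condition (Ljung, Söderström and Gustavsson, 1975), and several single-sensor remedies are known. Prefiltering (Ljung, 1977) and overparametrization (Moore, Niedzwiecki and Xia, 1990) use prior information on $c$. Guo and Huang (1989) removed the condition for stable $c$ by using an increasing number of lags, so that the dimension of the algorithm grows. Growing windows also give polylogarithmic prediction regret (Tsiamis and Pappas, 2020).

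This paper determines how far the noise condition in the theorem of Zhu and Liu can be relaxed when the algorithm is allowed to change. It makes three contributions.

1. We replace the SPR condition by the absence of noise zeros in the open right half-plane, with no loss in the rate (Theorem 2). For stable $c$, a randomized algorithm of fixed dimension achieves this without knowing a stability margin or a bound on the parameters. Imaginary zeros of any multiplicity are covered by a growing bank of predictors.
2. The same theorem holds for uniformly mixing weights that are directed, unbalanced, time-varying and data dependent. The estimates stay bounded without excitation. For given input and output processes, we prove that the algorithm has a unique global solution.
3. For any number of sensors, no estimator extends the result, for all model orders and causal inputs, to an open set of noise polynomials containing one with a zero in the open right half-plane (Theorem 3).

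Section 2 gives the model and the algorithm, and Section 3 proves the error bounds. Section 4 contains an example and the impossibility theorem. Section 5 concludes.

## 2 Problem Formulation

### 2.1 Some Preliminaries

#### 2.1.1 Matrices and Polynomials

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{col}\{\cdots\}$ for a stacked vector. The letter $C$ and the symbol $O(\cdot)$ refer to finite constants that may depend on the system and the sample path, but not on time.

Fix $r\ge1$. We identify $\mathbf f=(f_1,\dots,f_r)^T$ with $f(S)=1+f_1S+\dots+f_rS^r$, where $Sy(t)=\int_0^ty(s)\,\mathrm ds$. Such operators commute and have causal inverses. Put
$$f^\#(s)=s^r+f_1s^{r-1}+\dots+f_r .$$
We call $f$ *stable* if all zeros of $f^\#$ have negative real part, and *weakly stable* if none has positive real part.

Let $e_1$ be the first unit vector. Let $F_f$ be the companion matrix with first row $-\mathbf f^T$ and ones on the subdiagonal, and set
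$$g_f(t)=e^{F_ft}e_1,\qquad K_f(T)=\int_0^T\|g_f(t)\|\,\mathrm dt .$$
The Laplace transform of $g_f$ is $\pi(s)/f^\#(s)$, where $\pi(s)=(s^{r-1},\dots,1)^T$. If $f$ is stable, then $K_f(\infty)<\infty$. If $f$ is weakly stable, then $\|g_f(t)\|=O((1+t)^{r-1})$. For causal convolutions we use Young's inequality,
$$\|g*\xi\|_{L^j[0,T]}\le\|g\|_{L^1[0,T]}\|\xi\|_{L^j[0,T]},\qquad j=1,2,\infty. \tag{1}$$

#### 2.1.2 Graph Theory

The sensors $1,\dots,N$ communicate at instants $0=t_0<t_1<\cdots$, with $t_n\to\infty$. The weights used at $t_n$ form a nonnegative matrix $\mathcal A_n=(a_{ij}(n))$ with unit row sums. Put $N_i(n)=\{j:a_{ij}(n)>0\}\cup\{i\}$. The instants and the weights may depend on the data in any way.

#### 2.1.3 Martingales

The filtration $\{\mathcal F_t\}$ satisfies the usual conditions, and $w$ denotes an $\mathcal F_t$-Wiener process.

**Lemma 1.** *Let $\xi$ be progressively measurable and locally square integrable on a stochastic interval $[\tau,\sigma)$. For $\lambda,x>0$,*
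$$P\Big(\sup_{\tau\le t<\sigma}\Big\{\int_\tau^t\xi\,\mathrm dw-\lambda\int_\tau^t\xi^2\,\mathrm ds\Big\}>x\Big)\le e^{-2\lambda x}.$$

This is the maximal inequality for the nonnegative local martingale $\exp(2\lambda\int\xi\,\mathrm dw-2\lambda^2\int\xi^2\mathrm ds)$.

**Lemma 2** (Lévy; see Williams, 1991, Theorem 12.15). *Let $\{\mathcal H_k\}$ be a filtration and $E_k\in\mathcal H_{k+1}$. On the event $\{\sum_kP(E_k|\mathcal H_k)=\infty\}$, infinitely many $E_k$ occur almost surely (a.s.).*

#### 2.1.4 Stochastic Differential Equations

**Lemma 3** (Protter, 2005, Theorem V.38). *An equation with locally Lipschitz coefficients, driven by finitely many continuous semimartingales, has a unique strong solution up to an explosion time $\sigma$. On $\{\sigma<\infty\}$ the solution is unbounded as $t\uparrow\sigma$.*

**Lemma 4.** *Let $\mathrm d\xi=A\xi\,\mathrm dt+B\,\mathrm dw$ with $\xi(0)=0$ and $A$ Hurwitz. Then a.s.*
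$$\|\xi(t)\|^2=O(\log(e+t)),\qquad \frac1t\int_0^t\xi\xi^T\mathrm ds\to\int_0^\infty e^{As}BB^Te^{A^Ts}\mathrm ds .$$

**Proof.** On $[l,l+1]$, $\|\xi\|$ is at most a deterministic multiple of $\|\xi(l)\|+\sup_{l\le t\le l+1}|w(t)-w(l)|$. These variables have Gaussian tails uniformly in $l$, so the Borel–Cantelli lemma gives the first claim. The stationary solution is Gaussian with covariance function tending to zero, and hence is ergodic. It differs from $\xi$ by an exponentially decaying term, which gives the second claim. ∎

### 2.2 Distributed LS Algorithm

We use the model of Zhu and Liu (2023):
$$a(S)y_i=Sb(S)u_i+c(S)v_i,\qquad d(S)v_i=w_i,\qquad i=1,\dots,N. \tag{2}$$
The polynomials $a(S)=1+a_1S+\dots+a_pS^p$, $b(S)=b_1+\dots+b_qS^{q-1}$ and $c(S)=1+c_1S+\dots+c_rS^r$ are unknown. The orders are known, and so is the stable polynomial $d$, with $\mathbf d\in\mathbb R^r$.

Each $w_i$ is a standard $\mathcal F_t$-Wiener process, and no independence between sensors is required. Each $u_i$ is progressively measurable, with $\int_0^tu_i^2\,\mathrm ds<\infty$ a.s. for all $t$. The case $r=0$ is treated in Remark 4.

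Put
$$x_i=\mathrm{col}\{y_i,\dots,S^{p-1}y_i,u_i,\dots,S^{q-1}u_i\},\qquad \zeta_i=\mathrm{col}\{v_i,\dots,S^{r-1}v_i\},$$
$$\beta=(-a_1,\dots,-a_p,b_1,\dots,b_q)^T,\qquad \theta=\mathrm{col}\{\beta,\mathbf c\},\qquad\phi_i^0=\mathrm{col}\{x_i,\zeta_i\}.$$
Then $y_i=S\theta^T\phi_i^0+v_i$, or equivalently
$$\mathrm dy_i=h_i\,\mathrm dt+\mathrm dw_i,\qquad h_i=\beta^Tx_i+(\mathbf c-\mathbf d)^T\zeta_i,\qquad \mathrm d\zeta_i=F_d\zeta_i\,\mathrm dt+e_1\mathrm dw_i. \tag{3}$$

Sensor $i$ measures $x_i$ but not $\zeta_i$. It will first predict the drift $h_i$ from its own data and use the prediction to reconstruct $\zeta_i$. The network then solves a linear LS problem. We describe the local part for one sensor and omit the index $i$.

**Epochs.** Define the stopping times $0=\tau_0<\tau_1<\cdots$ and the numbers $T_k$ by
$$\rho(t)=e+t+\int_0^t\|x\|^2\mathrm ds,\qquad\log\rho(\tau_k)=2^k,\qquad T_k=\exp(2^{k+1}). \tag{4}$$
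Epoch $k$ is the interval $[\tau_k,\tau_{k+1})$. Both $\tau_{k+1}$ and $\int_0^{\tau_{k+1}}\|x\|^2\mathrm ds$ are at most $T_k$.

**Predictors.** Let $\tau$ be the start of an epoch and let $f$ be $\mathcal F_\tau$-measurable. The ELS predictor $\hat h^f$ with prefilter $f$ is defined for $t\ge\tau$ by
$$\mathrm dY=F_fY\mathrm dt+e_1\mathrm dy,\qquad\dot X=F_fX+e_1x^T,\qquad x^f=x+X^T(\mathbf d-\mathbf f), \tag{5}$$
$$\begin{aligned}
&\psi=\mathrm{col}\{x^f,\ g_f(t-\tau),\ \hat Z\},\qquad \hat h^f=\psi^T\hat\vartheta-(\mathbf d-\mathbf f)^TY,\\
&\mathrm d\hat Z=F_f\hat Z\,\mathrm dt+e_1(\mathrm dy-\hat h^f\mathrm dt),\\
&\mathrm d\hat\vartheta=P\psi\,(\mathrm dy-\hat h^f\mathrm dt),\qquad\dot P=-P\psi\psi^TP .
\end{aligned} \tag{6}$$
At time $\tau$ we set $P=I$ and $Y,X,\hat Z,\hat\vartheta$ to zero. The vector $\psi$ has dimension $\nu=p+q+2r$. Its middle block accounts for the unknown state $\zeta(\tau)$.

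Any predictor $\hat h$ is scored on epoch $k$ by its log-likelihood,
$$\Lambda_k[\hat h](t)=\int_{\tau_k}^t\hat h\,\mathrm dy-\frac12\int_{\tau_k}^t\hat h^2\mathrm ds,\qquad\Lambda_k[\hat h]=\Lambda_k[\hat h](\tau_{k+1}). \tag{7}$$
The sensor forms its output $\hat h$ by one of two rules.

**Rule A (two predictors).** Fix a sequence $f^{(0)},f^{(1)},\dots$ that is dense in the open set of stable polynomials. Fix also a probability law $\Pi$ that gives positive mass to every nonempty open subset of that set. Put $J_0=0$.

On epoch $k$, run the predictors with prefilters $f_k=f^{(J_k)}$ and $f_k'$, where $f_k'$ is drawn from $\Pi$. Output $\hat h=\hat h^{f_k}$. At the end of the epoch, set
$$J_{k+1}=\begin{cases}J_k+1,&\text{if }\Lambda_k[\hat h^{f_k'}]-\Lambda_k[\hat h^{f_k}]>J_k2^k,\\ J_k,&\text{otherwise.}\end{cases}$$
From here on, a subscript on $f$ denotes the epoch.

The draws are $\mathcal F_0$-measurable, and $f_k'$ is independent of $\mathcal H_k$. Here $\mathcal H_k$ is the completed $\sigma$-algebra generated by $f_0',\dots,f_{k-1}'$ and the record of $(y,u)$ on $[0,\tau_{k+1}]$.

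**Rule B (a growing bank).** Fix numbers $\Delta_k\to0$ with $T_k^{-r-1}\le\Delta_k\le1$, and let $\mathcal B_k=\Delta_k\mathbb Z^r\cap[-\Delta_k^{-1},\Delta_k^{-1}]^r$. On epoch $k$, output
$$\hat h(t)=\frac{\sum_{f\in\mathcal B_k}e^{\Lambda_k[\hat h^f](t)}\,\hat h^f(t)}{\sum_{f\in\mathcal B_k}e^{\Lambda_k[\hat h^f](t)}} .$$

**Algorithm 1.** Sensor $i$ starts from $\hat\zeta_i=0$, $Q_i=0$, $G_i=0$ and $\ell_i=1$.

*Step 1: Prediction.* Generate $\hat h_i$ by Rule A or Rule B, and put
$$\mathrm d\hat\zeta_i=F_d\hat\zeta_i\,\mathrm dt+e_1(\mathrm dy_i-\hat h_i\mathrm dt),\qquad\phi_i=\mathrm{col}\{x_i,\hat\zeta_i\},\qquad\gamma_i=\hat h_i+\mathbf d^T\hat\zeta_i. \tag{8}$$

*Step 2: Adaptation.* For $t\in[t_n,t_{n+1})$,
$$\dot Q_i=\phi_i\phi_i^T,\qquad\dot G_i=\phi_i\gamma_i,\qquad\ell_i(t)=\max\{\ell_i(t_n),\log\rho_i(t)\},$$
$$\theta_i(t)=\big(Q_i(t)+\ell_i(t)I\big)^{-1}G_i(t). \tag{9}$$

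*Step 3: Diffusion.* At $t=t_{n+1}$,
$$(Q_i,G_i)(t)=\sum_ja_{ij}(n+1)\,(Q_j,G_j)(t-),\qquad\ell_i(t)=\max_{j\in N_i(n+1)}\ell_j(t-).$$

**Remark 1.** The requirement on the draws in Rule A is met by drawing them independently of each other and of the plant signals, and then enlarging $\mathcal F_0$. It does not forbid feedback from the estimates, because $f_k'$ affects no output of the algorithm before $\tau_{k+1}$.

**Remark 2.** Several ingredients are classical. Estimating the innovations before the parameters goes back to Durbin (1960). The likelihood weights in Rule B are those of multiple-model filtering (Lainiotis, 1971). Rule A draws on dense search (Mårtensson, 1985), hysteresis switching (Morse, Mayne and Goodwin, 1992) and random search with hysteresis (Guo, 1996). Here the random candidate serves only to test the current predictor.

## 3 Performance Analysis of Algorithm 1

**Assumption 1** (Uniform Mixing). There are $D\ge1$ and $a_{\min}>0$, possibly random, such that all entries of $\mathcal A_{n+D}\cdots\mathcal A_{n+1}$ are at least $a_{\min}$ for every $n\ge0$.

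For fixed weights on a strongly connected graph with self-loops, one can take $D$ to be the diameter. This is the property used by Zhu and Liu (2023). The assumption also holds if all diagonal weights and all positive weights are at least $\delta>0$ and any $B$ consecutive graphs have a strongly connected union. Indeed, the set of nodes reached from a given node then grows every $B$ steps until it is full, so $D=NB$ and $a_{\min}=\delta^D$ will do.

**Assumption 2.** The polynomial $c$ is weakly stable. If $c$ is not stable, Rule B is used with $\Delta_k=T_k^{-r-1}$.

Thus Rule B with this mesh covers all weakly stable $c$ at once. Its bank has size polynomial in $\rho(t)$, since $T_k\le\rho(t)^2$ on epoch $k$. For stable $c$ one may use Rule A, or Rule B with a bank that grows arbitrarily slowly.

Define
$$R(t)=e+\sum_{j=1}^N\int_0^t\|\phi_j^0\|^2\mathrm ds,\qquad\lambda_{\min}^n=\lambda_{\min}\Big\{\sum_{j=1}^N\int_0^{t_{n-D+1}}\phi_j^0(\phi_j^0)^T\mathrm ds\Big\}, \tag{10}$$
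with $\lambda^n_{\min}=0$ for $n<D$.

**Assumption 3** (Cooperative Excitation Condition). $\log R(t_{n+1})/\lambda_{\min}^n\to0$ a.s.

**Remark 3.** Since $d$ is stable, the SPR condition implies that $c$ is stable. Zhu and Liu form the quantities (10) from their estimated regressors. Under their hypotheses, the regressor error is a stable filter of the prediction error, so by their Theorem 1 its energy is $O(\log R)$. The two excitation conditions are then equivalent, and when they hold the two rates have the same order.

The next five lemmas concern one sensor. For a predictor $\hat h$, put
$$L_k[\hat h]=\int_{\tau_k}^{\tau_{k+1}}(h-\hat h)^2\mathrm ds .$$
Given $\tau$ and $f$, let $Z$ solve $\mathrm dZ=F_fZ\,\mathrm dt+e_1\mathrm dw$ with $Z(\tau)=0$, and let $\psi^0=\mathrm{col}\{x^f,g_f(t-\tau),Z\}$.

**Lemma 5.** *There is a matrix $\Gamma$, depending only on $c$ and $d$, such that for $t\ge\tau$*
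$$h+(\mathbf d-\mathbf f)^TY=\vartheta^T\psi^0,\qquad\vartheta=\mathrm{col}\{\beta,\ \Gamma\zeta(\tau),\ \mathbf c-\mathbf f\}. \tag{11}$$

**Proof.** Define $\Gamma$ by $(\mathbf c-\mathbf d)^T\mathrm{adj}(sI-F_d)=\pi(s)^T\Gamma$. By (3) and (5), $U=Y-X\beta$ satisfies
$$\mathrm dU=F_fU\mathrm dt+e_1\big((\mathbf c-\mathbf d)^T\zeta\,\mathrm dt+\mathrm dw\big),\qquad U(\tau)=0 .$$
The identity (11) is equivalent to
$$(\mathbf c-\mathbf d)^T\zeta+(\mathbf d-\mathbf f)^TU-(\mathbf c-\mathbf f)^TZ=g_f(t-\tau)^T\Gamma\zeta(\tau).$$
The left side is the output of a time-invariant linear system with state $(\zeta,U,Z)$, driven by $\mathrm dw$. Its transfer function is
$$\frac{c^\#-d^\#}{d^\#}+\frac{d^\#-f^\#}{f^\#}\cdot\frac{c^\#}{d^\#}-\frac{c^\#-f^\#}{f^\#}=0 .$$
The output is therefore the free response from the state $(\zeta(\tau),0,0)$. Its Laplace transform in the variable $t-\tau$ is
$$\frac{\pi^T\Gamma\zeta(\tau)}{d^\#}\Big(1+\frac{d^\#-f^\#}{f^\#}\Big)=\frac{\pi^T\Gamma\zeta(\tau)}{f^\#},$$
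which is the transform of the right side. ∎

The next proof uses the standard Lyapunov function of ELS, as in Chen and Moore (1987). Well-posedness of continuous-time ELS for one sensor was studied by Guo (1994). We need it for an arbitrary prefilter.

**Lemma 6.** *For every $c$ and every $\mathcal F_\tau$-measurable $f$, equations (5) and (6) have a unique strong solution on $[\tau,\infty)$.*

**Proof.** The equations (5) are linear. The equations (6) are polynomial in $(\hat Z,\hat\vartheta,P)$. Their integrators are integrals of known locally square integrable processes against $\mathrm dy$, and time integrals of products of two such processes. Hence Lemma 3 gives a unique solution on an interval $[\tau,\sigma)$. On this interval, $P^{-1}=I+\int_\tau^t\psi\psi^T\mathrm ds$.

Put $\varepsilon=h-\hat h^f$ and $L(t)=\int_\tau^t\varepsilon^2\mathrm ds$. Since $\mathrm dy-\hat h^f\mathrm dt=\varepsilon\,\mathrm dt+\mathrm dw$,
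$$\hat Z(t)-Z(t)=\int_\tau^tg_f(t-s)\varepsilon(s)\,\mathrm ds. \tag{12}$$
For any $\mathcal F_\tau$-measurable vector $\vartheta'$, define
$$V=(\vartheta'-\hat\vartheta)^TP^{-1}(\vartheta'-\hat\vartheta),\qquad\mu=\psi^T(\vartheta'-\hat\vartheta),\qquad\eta=\varepsilon-\mu .$$
By (11), $\eta=\vartheta^T\psi^0-\vartheta'^T\psi$. Itô's formula gives
$$\begin{aligned}\mathrm dV&=\mu^2\mathrm dt-2\mu(\varepsilon\,\mathrm dt+\mathrm dw)+\psi^TP\psi\,\mathrm dt\\&=(\eta^2-\varepsilon^2)\mathrm dt-2\mu\,\mathrm dw+\mathrm d\log\det P^{-1}.\end{aligned}$$

Let $\Xi=\sup_{\tau\le t<\sigma}\{-2\int_\tau^t\mu\,\mathrm dw-\frac18\int_\tau^t\mu^2\mathrm ds\}$. By Lemma 1,
$$P(\Xi>x)\le e^{-x/16}. \tag{13}$$
We have $\mu^2\le2\varepsilon^2+2\eta^2$ and $\log\det P^{-1}\le\nu\log(1+\int_\tau^t\|\psi\|^2\mathrm ds)$. Together with (1) and (12), these give
$$\begin{aligned}V(t)+\frac34L(t)\le{}&\|\vartheta'\|^2+\Xi+\frac54\int_\tau^t\eta^2\mathrm ds\\&+\nu\log\Big(1+2\int_\tau^t\|\psi^0\|^2\mathrm ds+2K_f(t-\tau)^2L(t)\Big).\end{aligned} \tag{14}$$

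Now take $\vartheta'=0$. Then $\eta=\vartheta^T\psi^0$, which is defined and locally square integrable on all of $[\tau,\infty)$. On $\{\sigma<\infty\}$, the right side of (14) is thus at most $C+\nu\log(1+L(t))$. It follows that $L$ and $V\ge\|\hat\vartheta\|^2$ are bounded on $[\tau,\sigma)$. By (12), $\hat Z$ is bounded too, and $0<P\le I$. Lemma 3 now shows that $\sigma=\infty$ a.s. ∎

In place of the SPR condition we use a small-gain condition on a finite horizon. It can be met even when $c^\#$ has imaginary zeros.

**Lemma 7.** *Let $c$ be weakly stable, and for each $k$ let $f_k$ be any $\mathcal F_{\tau_k}$-measurable prefilter. Almost surely there is $C$ such that $L_k[\hat h^{f_k}]\le C2^k$ for every $k$ satisfying*
$$\|\mathbf f_k-\mathbf c\|\,K_c(T_k)\le\tfrac13. \tag{15}$$

**Proof.** Write $f=f_k$, $\tau=\tau_k$ and $T=T_k$. We apply (14) with $\vartheta'=\vartheta$ and denote the corresponding variable $\Xi$ by $\Xi_k$.

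The conditional mean of $\int_\tau^{\tau+T}\|Z\|^2\mathrm ds$ given $\mathcal F_\tau$ is at most $T\int_0^T\|g_f\|^2\mathrm ds$. By Markov's inequality, (13) and the Borel–Cantelli lemma, a.s. for all large $k$,
$$\int_\tau^{\tau+T}\|Z\|^2\mathrm ds\le T^2\int_0^T\|g_f\|^2\mathrm ds,\qquad\Xi_k\le2^k. \tag{16}$$
Each $L_k$ is finite by Lemma 6, so it is enough to consider $k$ satisfying both (15) and (16).

Put $\kappa=(\mathbf c-\mathbf f)^Tg_f$. Since $F_f=F_c+e_1(\mathbf c-\mathbf f)^T$, we have $g_f=g_c+g_c*\kappa$. By (1) and (15), $\|\kappa\|_{L^1[0,T]}\le\frac13(1+\|\kappa\|_{L^1[0,T]})$. Hence
$$\|\kappa\|_{L^1[0,T]}\le\tfrac12,\qquad\sup_{[0,T]}\|g_f\|\le\tfrac32\sup_{[0,T]}\|g_c\|\le CT^{r-1}.$$
In particular $K_f(T)\le CT^r$. Also, (15) bounds $\|\mathbf f\|$ uniformly in $k$. Using (1), (4), (5) and (16), we obtain
$$\int_\tau^{\tau_{k+1}}\|\psi^0\|^2\mathrm ds\le CT^{2r+1}.$$

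By (12), $\eta=\vartheta^T(\psi^0-\psi)=-\int_\tau^t\kappa(t-s)\varepsilon(s)\,\mathrm ds$. Writing $L=L_k[\hat h^f]$, we get $\int_\tau^{\tau_{k+1}}\eta^2\mathrm ds\le L/4$. Thus (14) yields
$$\tfrac7{16}L\le\|\vartheta\|^2+2^k+\nu\log\big(CT^{2r+1}\big)+\nu\log(1+L).$$
Here $\log T=2^{k+1}$ and $\nu\log(1+L)\le L/16+C$. Finally, Lemma 4 gives
$$\|\vartheta\|^2\le C(1+\|\zeta(\tau_k)\|^2)\le C\log(e+\tau_k)\le C2^k .$$
Therefore $L\le C2^k$. ∎

**Lemma 8.** *Let $\hat h$ be progressively measurable and locally square integrable. Almost surely, for all large $k$,*
$$\tfrac38L_k[\hat h]-2^k\le\Lambda_k[h]-\Lambda_k[\hat h]\le\tfrac58L_k[\hat h]+2^k .$$

**Proof.** By (3) and (7), the middle expression equals $\frac12L_k[\hat h]+\int_{\tau_k}^{\tau_{k+1}}(h-\hat h)\,\mathrm dw$. By Lemma 1, the absolute value of the integral exceeds $\frac18L_k[\hat h]+2^k$ with probability at most $2\exp(-2^{k-2})$. These probabilities are summable. ∎

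**Lemma 9.** *Under Assumption 2, the output of the chosen rule satisfies $L_k[\hat h]=O(2^k)$ a.s.*

**Proof.** *Rule A.* Here $c$ is stable. Let $\mathcal O$ be the open ball with center $\mathbf c$ and radius $1/(3K_c(\infty))$. Every prefilter in $\mathcal O$ satisfies (15) for all $k$, and $\Pi(\mathcal O)>0$. Write
$$L_k=L_k[\hat h^{f_k}],\qquad L_k'=L_k[\hat h^{f_k'}],\qquad\delta_k=\Lambda_k[\hat h^{f_k'}]-\Lambda_k[\hat h^{f_k}].$$
By Lemmas 7 and 8, a.s. there are $C_0$ and $k_0$ such that for $k\ge k_0$,
$$f_k\in\mathcal O\Rightarrow L_k\le C_02^k,\qquad f_k'\in\mathcal O\Rightarrow L_k'\le C_02^k, \tag{17}$$
$$\tfrac38L_k-\tfrac58L_k'-2^{k+1}\le\delta_k\le\tfrac58L_k+2^{k+1}. \tag{18}$$

We first show that switching stops. Otherwise $J_k$ takes every nonnegative integer value. Infinitely many $f^{(j)}$ lie in $\mathcal O$, so some $k\ge k_0$ has $f_k\in\mathcal O$ and $J_k\ge C_0+2$. Then (17) and (18) give $\delta_k\le J_k2^k$, so there is no switch at the end of epoch $k$. By induction there is none later, a contradiction.

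Hence $J_k=J_\infty<\infty$ and $\delta_k\le J_\infty2^k$ for all large $k$. By (17) and (18), for all large $k$,
$$f_k'\in\mathcal O\quad\Rightarrow\quad L_k\le3(J_\infty+C_0+2)2^k. \tag{19}$$

It remains to remove the condition $f_k'\in\mathcal O$. The prefilter $f_k$ is determined by the earlier draws and the data up to $\tau_k$. The strong solution $\hat h^{f_k}$ is a causal function of $f_k$ and the data. The drift $h$ is also a causal function of the data, because $\theta$ is deterministic and $v=c^{-1}(S)(a(S)y-Sb(S)u)$. Thus $L_k$ is $\mathcal H_k$-measurable.

For an integer $M$, the event $E_k=\{L_k>M2^k,\ f_k'\in\mathcal O\}$ therefore belongs to $\mathcal H_{k+1}$, and
$$P(E_k|\mathcal H_k)=\Pi(\mathcal O)\,\mathbf 1\{L_k>M2^k\}.$$
By Lemma 2, the following holds a.s. for all integers $M$ simultaneously: if $L_k>M2^k$ infinitely often, then infinitely many $E_k$ occur. For $M>3(J_\infty+C_0+2)$, the latter is excluded by (19). So $L_k=O(2^k)$.

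*Rule B.* Itô's formula gives $\mathrm de^{\Lambda_k[\hat h^f](t)}=e^{\Lambda_k[\hat h^f](t)}\hat h^f\mathrm dy$. Hence the average $\mathcal E(t)=|\mathcal B_k|^{-1}\sum_fe^{\Lambda_k[\hat h^f](t)}$ satisfies $\mathrm d\mathcal E=\mathcal E\hat h\,\mathrm dy$ and $\mathcal E(\tau_k)=1$. It follows that $\log\mathcal E(t)=\Lambda_k[\hat h](t)$, and so
$$\Lambda_k[\hat h]\ge\Lambda_k[\hat h^f]-\log|\mathcal B_k|\qquad\text{for all }f\in\mathcal B_k .$$

Let $f_k$ be a point of $\mathcal B_k$ nearest to $\mathbf c$. For large $k$ we have $\|\mathbf f_k-\mathbf c\|\le\sqrt r\,\Delta_k$. Moreover $\Delta_kK_c(T_k)\to0$: either $K_c$ is bounded, or $\Delta_k=T_k^{-r-1}$ and $K_c(T_k)=O(T_k^r)$. So (15) holds for all large $k$. Applying Lemma 8 to $\hat h$ and to $\hat h^{f_k}$ gives, for large $k$,
$$\tfrac38L_k[\hat h]\le\tfrac58L_k[\hat h^{f_k}]+2^{k+1}+\log|\mathcal B_k| .$$
Since $|\mathcal B_k|\le3^rT_k^{2r(r+1)}$, Lemma 7 completes the proof. ∎

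We return to the network. For $s\le t$ with $s\in[t_l,t_{l+1})$ and $t\in[t_n,t_{n+1})$, let $\omega_{ij}(t,s)\in[0,1]$ be the $(i,j)$ entry of $\mathcal A_n\cdots\mathcal A_{l+1}$. The empty product is the identity. Define
$$Q_i^0(t)=\sum_j\int_0^t\omega_{ij}(t,s)\,\phi_j^0(\phi_j^0)^T\mathrm ds,\qquad\tilde\theta_i=\theta-\theta_i .$$
The first theorem needs neither connectivity nor excitation.

**Theorem 1.** *For the system (2), Algorithm 1 has a unique solution on $[0,\infty)$. Under Assumption 2, a.s. for every sensor $i$,*

1) $\displaystyle\int_0^t(h_i-\hat h_i)^2\mathrm ds=O(\log\rho_i(t))$;

2) $\tilde\theta_i^T(t)\big(Q_i^0(t)+\ell_i(t)I\big)\tilde\theta_i(t)=O(\ell_i(t))$;

3) $\rho_i(t)=O(R(t))$ *and* $\ell_i(t)=O(\log R(t))$.

**Proof.** A bounded time interval meets finitely many epochs, and each epoch uses finitely many predictors. Existence and uniqueness therefore follow from Lemma 6, since the remaining equations are linear or explicit.

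If $t$ lies in epoch $k$ of sensor $i$, Lemma 9 bounds the integral in 1) by $C\sum_{l\le k}2^l\le2C\log\rho_i(t)$. This proves 1).

By Lemma 4, $t^{-1}\int_0^t\|\zeta_i\|^2\mathrm ds$ has a positive limit. Hence $t=O(R(t))$ and $\rho_i(t)=O(R(t))$. Since $\ell_i(t)\le\max_j\log\rho_j(t)$, this proves 3).

For 2), put $\varepsilon_j=h_j-\hat h_j$ and $\tilde\zeta_j=\hat\zeta_j-\zeta_j$. By (3) and (8),
$$\tilde\zeta_j=g_d*\varepsilon_j,\qquad\theta^T\phi_j-\gamma_j=\varepsilon_j+(\mathbf c-\mathbf d)^T\tilde\zeta_j .$$
Let $\chi_j=(\theta^T\phi_j-\gamma_j)^2+\|\tilde\zeta_j\|^2$. As $d$ is stable, (1) and part 1) give $\int_0^s\chi_j\le C\log\rho_j(s)$ for all $s$.

If $\omega_{ij}(t,s)>0$, a chain of links with positive weights leads from sensor $j$ at time $s$ to sensor $i$ at time $t$. The updates of $\ell$ along this chain give $\ell_i(t)\ge\log\rho_j(s)$. By continuity of $\rho_j$, the same holds at the supremum of all such $s$. Therefore
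$$\sum_j\int_0^t\omega_{ij}(t,s)\chi_j(s)\,\mathrm ds\le C\ell_i(t). \tag{20}$$

Steps 2 and 3 give $Q_i(t)=\sum_j\int_0^t\omega_{ij}\phi_j\phi_j^T\mathrm ds$ and $G_i(t)=\sum_j\int_0^t\omega_{ij}\phi_j\gamma_j\,\mathrm ds$. By (9), $\theta_i(t)$ minimizes the nonnegative quadratic function
$$W(\theta')=\sum_j\int_0^t\omega_{ij}(t,s)(\gamma_j-\theta'^T\phi_j)^2\mathrm ds+\ell_i(t)\|\theta'\|^2 .$$
Consequently, by (20),
$$\tilde\theta_i^T(Q_i+\ell_iI)\tilde\theta_i=W(\theta)-W(\theta_i)\le W(\theta)\le C\ell_i .$$
In particular $\|\tilde\theta_i\|^2\le C$. Since $\|\phi_j-\phi_j^0\|=\|\tilde\zeta_j\|$, a second use of (20) yields
$$\tilde\theta_i^TQ_i^0\tilde\theta_i\le2\tilde\theta_i^TQ_i\tilde\theta_i+2\|\tilde\theta_i\|^2\sum_j\int_0^t\omega_{ij}\|\tilde\zeta_j\|^2\mathrm ds\le C\ell_i .$$
This proves 2). ∎

No stochastic integral in this proof involves the weights. This is why they may depend on the data and need not be balanced.

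**Theorem 2.** *For the system (2) under Assumptions 1 and 2, a.s. for every sensor $i$,*
$$\|\theta_i(t)-\theta\|^2=O\left(\frac{\log R(t)}{\log R(t)+\lambda_{\min}^n}\right),\qquad t\in[t_n,t_{n+1}). \tag{21}$$
*If Assumption 3 also holds, then $\theta_i(t)\to\theta$ a.s.*

**Proof.** Let $s\in[t_l,t_{l+1})$ with $l\le n-D$. The product $\mathcal A_n\cdots\mathcal A_{l+1}$ is a row stochastic matrix times $\mathcal A_{l+D}\cdots\mathcal A_{l+1}$. By Assumption 1, all its entries are at least $a_{\min}$. Hence $\lambda_{\min}(Q_i^0(t))\ge a_{\min}\lambda_{\min}^n$, and part 2) of Theorem 1 gives
$$\|\tilde\theta_i(t)\|^2\le\frac{C\,\ell_i(t)}{\ell_i(t)+a_{\min}\lambda_{\min}^n}.$$
The right side is nondecreasing in $\ell_i(t)$, so part 3) of Theorem 1 gives (21). The last assertion follows from $R(t)\le R(t_{n+1})$. ∎

**Remark 4.** If $r=0$, there is no noise polynomial and no selection rule is needed. Run (6) once from time zero with $\psi=x$, and delete the term $t$ from $\rho$. Taking $\vartheta'=\beta$ in (14) gives $\eta=0$, and hence part 1) of Theorem 1. Part 3) is immediate, and the other arguments are unchanged.

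## 4 Examples and Counterexamples

We begin with a case in which cooperation is needed. Let $N=2$, $t_n=n$, $d(S)=1+S$ and
$$y_i=b_1Su_i+(1+c_1S)v_i,\qquad u_1=0,\qquad u_2=v_2 .$$
The data of sensor 1 do not depend on $b_1$, and those of sensor 2 depend only on $b_1+c_1$. Neither sensor can identify $\theta$ alone. By Lemma 4, the pooled information matrix divided by $t$ tends to $\frac12\begin{pmatrix}1&1\\1&2\end{pmatrix}$.

The SPR condition holds exactly when $0<c_1<2$. Under Assumption 1, Theorem 2 gives $\|\theta_i(t)-\theta\|^2=O(\log t/t)$ for every $c_1>0$ with Rule A. Rule B with $\Delta_k=T_k^{-2}$ gives this rate for every $c_1\ge0$.

The next theorem shows that weak stability cannot be relaxed on any open set.

**Theorem 3.** *Let $N\ge1$ and $r\ge1$, let $d$ be stable, and let $w_1,\dots,w_N$ be independent. Use the feedback $u_1=-y_1$ and $u_i=y_i$ for $i\ge2$. Let $\mathcal U\subset\mathbb R^r$ be an open set containing a polynomial that is not weakly stable. Then there are orders $p,q\le2$ and a family of parameters $\{\theta_\alpha\}$, all with noise polynomial in $\mathcal U$, such that:*

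1) *for every $\alpha$, $t^{-1}\sum_j\int_0^t\phi_j^0(\phi_j^0)^T\mathrm ds$ converges a.s. to a positive definite matrix;*

2) *no estimator, even a randomized one using the data of all sensors, converges in probability to $\theta_\alpha$ for every $\alpha$.*

For $t_n=n$, part 1) makes the right side of (21) of order $\log t/t$. So no estimator satisfies (21) throughout this family.

The idea is that the data reveal $\alpha$ only as a zero of a random analytic function, and this function can have more than one zero.

**Proof.** *Step 1: The family.* Choose a polynomial $c\in\mathcal U$ and a zero $\alpha_0$ of $c^\#$ with $\operatorname{Re}\alpha_0>0$ and $\operatorname{Im}\alpha_0\ge0$. Let $m=1$ if $\alpha_0$ is real and $m=2$ otherwise, and identify $\mathbb R^m$ with $\mathbb R$ or $\mathbb C$ accordingly. For $\alpha\in\mathbb R^m$ put
$$c_\alpha^\pm(S)=\begin{cases}1\mp\alpha S,&m=1,\\(1\mp\alpha S)(1\mp\bar\alpha S),&m=2.\end{cases}$$
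Factor $c=c^+_{\alpha_0}c_\circ$ and set $c_\alpha=c_\alpha^+c_\circ$. For these factors, the operation $\#$ refers to the degrees $m$ and $r-m$.

After moving $\alpha_0$ slightly with $c_\circ$ fixed, we may assume $c_\circ^\#(-\alpha_0)\ne0$. Take an open ball $\mathcal I\subset\mathbb R^m$ around $\alpha_0$ on which $c_\alpha\in\mathcal U$, $c_\circ^\#(-\alpha)\neq0$ and $\operatorname{Re}\alpha>0$, and also $\operatorname{Im}\alpha>0$ if $m=2$. Then $(c_\alpha^-)^\#$ is Hurwitz and coprime to $c_\alpha^\#$.

For $\alpha\in\mathcal I$, let $\theta_\alpha$ have noise polynomial $c_\alpha$ and the following $a$ and $b$:

- If $N=1$, take $a=1$ and $Sb=c_\alpha^--1$, with $(p,q)=(0,m)$.
- If $N\ge2$, take $a=\frac12(c_\alpha^-+c_\alpha^+)$ and $Sb=\frac12(c_\alpha^--c_\alpha^+)$, with $(p,q)=(2m-2,1)$.

In both cases $a+Sb=c_\alpha^-$, so $\alpha\mapsto\theta_\alpha$ is injective, and it is clearly continuous. For $N\geq2$ we also have $a-Sb=c_\alpha^+$. The closed loops are therefore
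$$c_\alpha^-(S)y_1=c_\alpha(S)v_1,\qquad y_i=c_\circ(S)v_i\quad(i\ge2). \tag{22}$$

*Step 2: Excitation.* The vector $\xi_1=\mathrm{col}\{y_1,\dots,S^{m-1}y_1,\zeta_1\}$ obeys a linear equation as in Lemma 4. Its matrix is block triangular with characteristic polynomial $(c_\alpha^-)^\#d^\#$. The transfer functions from $\mathrm dw_1$ to its components are
$$\frac{s^jc_\alpha^\#}{(c_\alpha^-)^\#d^\#}\quad(0\le j<m),\qquad\frac{s^j}{d^\#}\quad(0\le j<r).$$
They are linearly independent by coprimality. Hence $t^{-1}\int_0^t\xi_1\xi_1^T\mathrm ds$ has a positive definite limit.

For $i\ge2$, (22) shows that $\phi_i^0$ is a linear function of $\zeta_i$, so its normalized information matrix converges too. If $N=1$ or $m=1$, then $\phi_1^0$ equals $\xi_1$ up to signs, and 1) follows.

In the remaining case, $\phi_1^0=\mathrm{col}\{y_1,Sy_1,-y_1,\zeta_1\}$. The kernel of its limiting information matrix is spanned by $(1,0,1,0,\dots,0)^T$. The inner product of this vector with $\phi_2^0$ is $2y_2$, and $t^{-1}\int_0^ty_2^2\,\mathrm ds$ has a positive limit. This proves 1).

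*Step 3: The law of the data.* Put
$$z=d(S)c_\circ^{-1}(S)y_1=c_\alpha^+(S)\,c_\alpha^-(S)^{-1}w_1 .$$
The data of sensor 1 are a function of $z$ that does not involve $\alpha$. By (22), the data of the other sensors are independent of $z$, and their law does not involve $\alpha$. We regard them as part of the estimator's randomization.

Let $\mathbb W$ be Wiener measure on the space of continuous paths with $z(0)=0$ and $z(t)/t\to0$. For such a path, the function
$$\mathcal L_z(s)=s\int_0^\infty e^{-st}z(t)\,\mathrm dt=\int_0^\infty e^{-st}\mathrm dz(t)$$
is analytic in $\operatorname{Re}s>0$. Let $\mathcal K_\alpha\subset L^2(0,\infty)$ be the $m$-dimensional real span of $\operatorname{Re}e^{-\alpha t}$ and $\operatorname{Im}e^{-\alpha t}$.

On $L^2(0,\infty)$, the operator $\mathcal T=c_\alpha^+(S)c_\alpha^-(S)^{-1}$ multiplies Laplace transforms by the Blaschke product $(c_\alpha^+)^\#/(c_\alpha^-)^\#$. By the Paley–Wiener theorem, it is an isometry onto the functions whose transform vanishes at $\alpha$, that is, onto $\mathcal K_\alpha^\perp$. So $\mathcal T\mathcal T^*$ is the orthogonal projection onto $\mathcal K_\alpha^\perp$.

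Now $z(t)=\int_0^\infty\mathcal T^*\mathbf 1_{[0,t]}\,\mathrm dw_1$ is centered Gaussian, with covariance $\langle\mathcal T\mathcal T^*\mathbf 1_{[0,s]},\mathbf 1_{[0,t]}\rangle$. By the formula for Gaussian conditioning, its law is
$$P_\alpha=\mathbb W(\,\cdot\mid\mathcal L_z(\alpha)=0). \tag{23}$$

*Step 4: A transfer principle.* After shrinking $\mathcal I$ if necessary, we claim the following.

> Let $\mathcal I'\subset\mathcal I$ be open, and let $E$ be a Borel set with $P_\alpha(E)=1$ for almost every $\alpha\in\mathcal I'$. Then $\mathbb W$-almost every path for which $\mathcal L_z$ has a zero in $\mathcal I'$ belongs to $E$.

This is a null-set form of the Kac–Rice formula (see Azaïs and Wschebor, 2009), and we prove it directly.

Let $H$ be the vector of primitives, vanishing at zero, of an orthonormal basis of $\mathcal K_{\alpha_0}$. Under $\mathbb W$ we can write $z=z^\circ+\xi^TH$, where $\xi$ is standard Gaussian in $\mathbb R^m$ and independent of $z^\circ$. As an identity in $\mathbb R^m$,
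$$\mathcal L_z(\alpha)=\mathcal L_{z^\circ}(\alpha)+M(\alpha)\xi,$$
where $M$ is a smooth deterministic $m\times m$ matrix. It is invertible at $\alpha_0$, because no nonzero element of $\mathcal K_{\alpha_0}$ is orthogonal to $\mathcal K_{\alpha_0}$. Shrink $\mathcal I$ so that $M$ is invertible on it. Then $\mathcal L_z(\alpha)=0$ exactly when
$$\xi=\Psi(\alpha,z^\circ):=-M(\alpha)^{-1}\mathcal L_{z^\circ}(\alpha).$$

By Bayes' formula, (23) is the law of $z^\circ+\Psi(\alpha,z^\circ)^TH$ when the law of $z^\circ$ is reweighted by a strictly positive density, proportional to $\exp(-\|\Psi(\alpha,z^\circ)\|^2/2)$. Bayes' formula and Gaussian conditioning both give conditional laws that are weakly continuous in the conditioning value, so they agree at the value zero.

Fubini's theorem now shows that, for almost every $z^\circ$, the set
$$\mathcal N=\{\alpha\in\mathcal I':z^\circ+\Psi(\alpha,z^\circ)^TH\notin E\}$$
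is Lebesgue null. Its image under the smooth map $\Psi(\cdot,z^\circ)$ from $\mathcal I\subset\mathbb R^m$ to $\mathbb R^m$ is null too. This image is exactly the set of $\xi$ for which $z=z^\circ+\xi^TH$ lies outside $E$ and $\mathcal L_z$ has a zero in $\mathcal I'$. A second use of Fubini's theorem proves the claim.

*Step 5: Two zeros.* Take open balls $\mathcal I_1,\mathcal I_2$ whose closures are disjoint and contained in $\mathcal I$. Let $\alpha_1,\alpha_2$ be their centers. Let $\varphi\in L^2(0,\infty)$ be the real function with Laplace transform
$$\hat\varphi(s)=\frac{(c_{\alpha_1}^+)^\#(s)\,(c_{\alpha_2}^+)^\#(s)}{(s+1)^{2m+1}},$$
which has simple zeros at $\alpha_1$ and $\alpha_2$.

For every path $z$, we have $l^{-1}\mathcal L_{z+lS\varphi}=\hat\varphi+l^{-1}\mathcal L_z\to\hat\varphi$ locally uniformly as $l\to\infty$. So $\mathcal L_{z+lS\varphi}$ has zeros in both balls for all large $l$. This follows from a change of sign if $m=1$, and from Hurwitz's theorem if $m=2$. For some fixed $l$ it therefore happens with positive probability. By the Cameron–Martin theorem, the law of $z+lS\varphi$ is equivalent to $\mathbb W$. Hence
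$$\mathbb W\big(\mathcal L_z\text{ has a zero in }\mathcal I_1\text{ and a zero in }\mathcal I_2\big)>0. \tag{24}$$

*Step 6: Conclusion.* Suppose that an estimator $\hat\theta(t)$ converges in probability to $\theta_\alpha$ for every $\alpha\in\mathcal I$. Draw $\alpha$ uniformly from $\mathcal I$. By dominated convergence, $\hat\theta(t)-\theta_\alpha\to0$ in probability under the joint law. The convergence is then almost sure along some deterministic sequence $s_l\to\infty$.

By Fubini's theorem, we can fix the value of the randomization so that $\hat\theta(s_l)\to\theta_\alpha$, $P_\alpha$-a.s., for almost every $\alpha$. For $j=1,2$, let $E_j$ be the set of paths $z$ for which $\hat\theta(s_l)$ converges to a point of $\{\theta_\alpha:\alpha\in\overline{\mathcal I_j}\}$.

These Borel sets are disjoint, because $\alpha\mapsto\theta_\alpha$ is injective. Also $P_\alpha(E_j)=1$ for almost every $\alpha\in\mathcal I_j$. Step 4 and (24) then give $\mathbb W(E_1\cap E_2)>0$, a contradiction. This proves 2). ∎

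## 5 Concluding Remarks

For the system (2) with a known stable noise filter and uniformly mixing weights, the cooperative Lai–Wei rate does not require the SPR condition. A randomized algorithm of fixed dimension attains it for every stable noise polynomial, and a growing bank attains it for every weakly stable one. Theorem 3 shows that no open set of further polynomials can be added in a result covering all orders and causal inputs.

The results concern Algorithm 1 and do not assert that the original algorithm of Zhu and Liu converges without the SPR condition. They are asymptotic, and the random constants may be very large, especially under Rule A, whose epochs grow quickly. We do not know whether a deterministic algorithm of fixed dimension attains (21) for all stable $c$, or whether fixed dimension is possible with zeros on the imaginary axis.
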